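\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\err}{err}

\title{One Fair Clustering for Many Distances:\\ A Universal Algorithm and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biased clustering can be repaired by replacing it with a nearby clustering in which every cluster reflects the proportions of the protected groups. Chakraborty et al.\ [COLT'25, AAAI'26] formalized this task as \emph{closest fair clustering} and gave an $O(|\chi|^{3.81})$-approximation for $|\chi|$ groups. They measure nearness by counting pairs. This is only one of several standard distances between clusterings, and a repair that is optimal for it can be far from optimal for another.

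We show that the distance does not have to be chosen. For any number of groups in any ratio, we compute in expected time $O(n\log n)$ a \emph{single} fair clustering that is within an absolute constant factor of the closest one under all of the following at once: the variation of information, every generalized-entropy distance between it and pair counting, the number of reassigned points, and every monotone symmetric norm of the per-point disagreements.

As applications, we obtain a constant-factor approximation for \emph{fair correlation clustering} that holds for all such norms simultaneously, including the min-max objective, and one for \emph{fair consensus clustering} under the variation of information. Finally, we show that these guarantees do not survive a relaxation of exact proportions to the four-fifths rule. There, even the pair distance is NP-hard to approximate within $n^{1/2-\varepsilon}$.
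\end{abstract}

\section{Introduction}

Clusterings are routinely used to decide how people are treated, so it matters who ends up in each cluster. When the data carry protected attributes, encoded as colors, an ordinary clustering algorithm may concentrate one color in a few clusters. Chierichetti et al.~\cite{CKLV} proposed \emph{fair clustering} as a remedy. In its exact form for many colors~\cite{RS}, each cluster must contain the colors in the same ratio as the whole data set.

Often a clustering already exists, and one wants to make it fair while disturbing it as little as possible. This is the \emph{closest fair clustering} problem of Chakraborty, Chatterjee, Das, Nguyen and Nobahari~\cite{COLT}, who gave constant-factor approximations for two colors. Chakraborty, Chatterjee, Das and Nguyen~\cite{AAAI} then treated an arbitrary color set $\chi$. They obtained a factor of $O(|\chi|^{3.81})$ in general and $O(|\chi|^{1.6}\log^{2.81}|\chi|)$ for groups of equal size. Both works measure disturbance by the \emph{pair distance}, the number of pairs that are together in exactly one of the two clusterings.

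There are other equally natural meanings of ``as little as possible''. An administrator counts the people who must be reassigned~\cite{Day}. An individual cares how many of her own cluster mates change, which leads to min-max and $\ell_p$ objectives~\cite{PM}. An analyst asks how much information is lost and gained, which is the \emph{variation of information}~\cite{Meila}. A guarantee for one of these need not carry over to another. For example, let the input consist of one red cluster and one blue cluster, each with $n/2$ points. Splitting them into red--blue pairs is exactly optimal for the pair distance, but its variation of information is $\log n$ times the optimum. Moreover, whoever repairs a clustering may not know how the result will be judged. We therefore ask whether one repair can be nearly closest in all these senses. We prove that it can, and that it can be found in near-linear time.

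As in~\cite{AAAI}, a repair algorithm has consequences for two other problems. In \emph{correlation clustering}, pairs are labeled $+$ or $-$, and the clustering should contradict few labels. In \emph{consensus clustering}, several clusterings are to be summarized by one. Both are studied under many objectives, and our result gives fair versions of these together.

\subsection{Our Contribution}

\paragraph{Closest Fair Clustering for Many Distances at Once.}
Our main result is Theorem~\ref{thm:main}. For any number of colors in any ratio, we compute in expected time $O(n\log n)$ one fair clustering that is simultaneously
\begin{itemize}
\item an $O(1)$-approximation for the variation of information, and for a family of entropic distances that interpolates between it and the pair distance;
\item an $80$-approximation for every monotone symmetric norm of the per-point disagreements, including their sum and their maximum;
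\item a $5$-approximation for the number of reassigned points.
\end{itemize}
To our knowledge, no guarantee has been published for any of these distances other than the pair distance, even for two colors. We have not optimized the constants, and the one in the first item is large.

The algorithm keeps the cluster sizes, up to rounding, and exchanges surplus points between clusters. For the last two items, any exchange will do. The main difficulty is the first item, which needs the points to travel in large batches, although every color has its own supplies and demands. We find such an exchange through an integral coupling lemma whose loss is independent of the number of colors (Lemma~\ref{lem:match}). We then match its cost by three separate lower bounds.

\paragraph{Hardness for Relaxed Fairness.}
The authors of~\cite{AAAI} ask whether other fairness criteria admit guarantees similar to theirs. We answer this negatively for the \emph{four-fifths rule} of disparate impact~\cite{Feldman}.
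\begin{itemize}
\item Under this rule, the closest fair clustering in the pair distance is NP-hard to approximate within $n^{1/2-\varepsilon}$, or within any polynomial in $|\chi|$ (Theorem~\ref{thm:hard}). A simultaneous approximation need not even exist (Remark~\ref{rem:none}).
\end{itemize}

\paragraph{Application to Fair Correlation and Consensus Clustering.}
\begin{itemize}
\item We compute one fair clustering that is an $O(1)$-approximate fair correlation clustering for every monotone symmetric norm of the per-vertex errors (Theorem~\ref{thm:cc}).
\item We approximate fair consensus clustering within a constant factor under the variation of information and the other metrics above (Theorem~\ref{thm:cons}).
\end{itemize}

\subsection{Related Works}

Closest fair clustering is also used for streaming consensus clustering~\cite{Stream}, again with the pair distance. Fair correlation clustering has been studied for the total number of errors~\cite{AEKM,AGSS,AN,AAAI}. Without fairness, per-vertex objectives were introduced in~\cite{PM}. Davies, Moseley and Newman~\cite{DMN} found one clustering that approximates all $\ell_p$ norms, and Cao, Li and Ye~\cite{CLY} extended this to all monotone symmetric norms. These two papers are the model for our simultaneous guarantee.

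For center-based objectives, relaxed criteria are often enforced up to a small violation~\cite{Bera,Bercea}. Vakilian~\cite{Vak} avoids violations when the ratios of group \emph{counts} are bounded, and~\cite{Band} proves polynomial hardness for overlapping groups. Our hardness concerns disjoint groups and ratios of \emph{rates}.

Our entropic problem is related to minimum-entropy coupling~\cite{CGV,Li,Compton} and to the strong functional representation lemma~\cite{LEG}, which inspired Lemma~\ref{lem:match}. Those results have additive errors and may split probability mass freely. We need a multiplicative guarantee, even when the optimum is tiny, and our points are indivisible. The dyadic matching in Lemma~\ref{lem:match} is a classical device for random point sets (cf.~\cite{AKT}), and our third lower bound is in the spirit of information-spectrum converses~\cite{SY}.

\section{Preliminaries}

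Let $V$ be a set of $n$ points, each with one color from $\chi$. For $S\subseteq V$, let $c_j(S)$ be the number of points of color $j$ in $S$, and let $c(S)=(c_j(S))_{j\in\chi}$. Put $q=c(V)/n$, and assume that every $q_j$ is positive. For a clustering $\m C$, let $\m C(v)$ be the cluster containing $v$. Logarithms are to base $2$. We write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$.

\begin{definition}[Fair Clustering]
A set $S$ is \emph{fair} if $c(S)=|S|\,q$. A clustering is fair if all its clusters are.
\end{definition}

Let $P=n/\gcd(c_j(V):j\in\chi)$. For an integer $f$, the vector $fq$ is integral exactly when $P$ divides $f$. In particular, a nonempty fair set has at least $P$ points. For every set $S$ and number $f\ge0$,
\begin{equation}\label{eq:skew}
\bigl||S|-f\bigr|\le\|c(S)-fq\|_1,\qquad\text{and hence}\qquad \bigl\|c(S)-|S|q\bigr\|_1\le2\|c(S)-fq\|_1 .
\end{equation}

We consider three kinds of distance between clusterings $\m C$ and $\m C'$.

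\paragraph{Norm distances.}
The \emph{disagreement vector} $\delta(\m C,\m C')$ has entries $\delta_v=|\m C(v)\sd\m C'(v)|$ for $v\in V$. Every monotone symmetric norm of this vector is a metric. Its $\ell_1$ norm is twice the pair distance $\dist(\m C,\m C')$.

\paragraph{Transfer distance.}
The least number of points that must be reassigned to turn $\m C$ into $\m C'$ is
\[
\tr(\m C,\m C')=\min_\pi\frac12\sum_{C\in\m C}|C\sd\pi(C)|.
\]
Here both clusterings are padded with empty clusters, and $\pi$ ranges over the bijections between them.

\paragraph{Entropic distances.}
A continuously differentiable function $\varphi$ on $(0,\infty)$ is \emph{admissible} if $\varphi'(x)$ is nonnegative and nonincreasing, and $x\varphi'(x)$ is nondecreasing. Define
\[
d_\varphi(\m C,\m C')=\sum_{v\in V}\Bigl(\varphi(|\m C(v)|)+\varphi(|\m C'(v)|)-2\varphi(|\m C(v)\cap\m C'(v)|)\Bigr).
\]
For $\varphi=\log$, this is $n$ times the variation of information $H(\m C\mid\m C')+H(\m C'\mid\m C)$. For $\varphi(x)=x$, it is twice the pair distance. The functions $x^\beta$ with $0<\beta<1$ give, up to scaling, the generalized-entropy distances~\cite{SJ} that lie between these two.

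\begin{definition}[$\gamma$-close Fair Clustering]
A fair clustering $\m F$ is \emph{$\gamma$-close} to $\m D$ under a distance $d$ if $d(\m D,\m F)\le\gamma\,d(\m D,\m F')$ for every fair clustering $\m F'$.
\end{definition}

\section{Approximate Closest Fair Clustering for All Symmetric Norms}\label{sec:norms}

This section and the next prove our main theorem.

\begin{theorem}\label{thm:main}
There are an absolute constant $\gamma_0$ and a randomized algorithm with the following property. Given a clustering $\m D$ of $n$ colored points, the algorithm runs in expected time $O(n\log n)$ and always outputs a fair clustering that is simultaneously
\begin{enumerate}
\item[(i)] $80$-close to $\m D$ under every monotone symmetric norm of the disagreement vector;
\item[(ii)] $5$-close to $\m D$ under the transfer distance;
\item[(iii)] $\gamma_0$-close to $\m D$ under $d_\varphi$ for every admissible $\varphi$.
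\end{enumerate}
The output has no more clusters than $\m D$.
\end{theorem}

\paragraph{Overview of the Algorithm.}
There are two stages. The first, \texttt{resize}, fixes the size of each output cluster. This determines its surplus and its deficit in every color, in the terminology of~\cite{COLT,AAAI}. The second stage, \texttt{route}, decides where the surplus points go. It matters only for part~(iii) and is described in Section~\ref{sec:entropy}. Write $\m D=\{D_a\}$ and $d_a=|D_a|$.

\paragraph{Algorithm \texttt{resize}:}
\begin{enumerate}
\item \textbf{Round.} Round each $d_a$ to a nearest multiple $f_a$ of $P$, possibly $0$. Let $\varepsilon_a\le P/2$ be the rounding error.
\item \textbf{Correct the total.} The number $X=|\sum_af_a-n|$ is a multiple of $P$. If the sum is too large, call the clusters that were rounded strictly up \emph{candidates}. If it is too small, the candidates are those rounded strictly down. \emph{Flip} the $X/P$ smallest candidates, that is, round them the other way.
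\item \textbf{Open slots.} For each $a$ and $j$, keep $\min(c_j(D_a),f_aq_j)$ points of color $j$ in cluster $a$. Its other points of color $j$ are \emph{surplus points}. Open $(f_aq_j-c_j(D_a))^+$ \emph{slots} of color $j$ at $a$.
\end{enumerate}

The errors of the candidates sum to at least $X$. So there are at least $2X/P$ candidates, and Step~2 is possible. Afterwards $\sum_af_a=n$, so each color has as many surplus points as slots. Any color-preserving bijection from surplus points to slots yields fair clusters $F_a$ of size $f_a$. We call the resulting clustering a \emph{completion}.

Define
\[
w_a=\max(d_a,P),\qquad m_a=\|c(D_a)-f_aq\|_1,\qquad \mu_a=\min_{h\in\mathbb Z_{\ge0}}\|c(D_a)-hPq\|_1 .
\]
We call $w_a$ the \emph{weight} of $a$. The number $m_a$ counts the surplus points and slots at $a$, and equals $|D_a\sd F_a|$ in every completion. The number $\mu_a$ is a lower bound on $|D_a\sd S|$ for every fair set $S$, including the empty set. We have
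\[
|d_a-f_a|\le\min(P,m_a),\qquad f_a\le2w_a,\qquad m_a\le3w_a,\qquad\varepsilon_a\le\mu_a\le d_a .
\]

Our first lemma says that the numbers $m_a$ are dominated by the numbers $\mu_a$, under any reasonable pricing. A \emph{gauge} is a function $\Psi(w,m)$, defined for $w\ge P$ and $0\le m\le3w$, such that $\Psi(w,0)=0$, $\Psi$ is nondecreasing in each argument, and $\Psi(w,m)/m$ is nonincreasing in $m$. Within this domain,
\begin{equation}\label{eq:subadd}
m\le x_1+\dots+x_r\quad\Longrightarrow\quad\Psi(w,m)\le\Psi(w,x_1)+\dots+\Psi(w,x_r).
\end{equation}
Indeed, either some $x_i\ge m$, or $\Psi(w,x_i)\ge x_i\Psi(w,m)/m$ for all $i$.

\begin{lemma}\label{lem:round}
Every gauge satisfies $\sum_a\Psi(w_a,m_a)\le5\sum_a\Psi(w_a,\mu_a)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:skew}, $m_a\le2\mu_a+|d_a-f_a|$. This is at most $3\mu_a$ if $a$ was not flipped, and at most $2\mu_a+P$ if it was. By~\eqref{eq:subadd},
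\[
\sum_a\Psi(w_a,m_a)\le3\sum_a\Psi(w_a,\mu_a)+\sum_{a\text{ flipped}}\Psi(w_a,P).
\]
Suppose $X>0$, and let $w^*$ be the largest weight of a flipped cluster. The last sum is at most $(X/P)\Psi(w^*,P)$. Each unflipped candidate $b$ has $w_b\ge w^*$, so
\[
\Psi(w_b,\mu_b)\ge\Psi(w^*,\varepsilon_b)\ge(\varepsilon_b/P)\,\Psi(w^*,P).
\]
The errors of the unflipped candidates sum to at least $X-(X/P)(P/2)=X/2$. Hence the sum over flipped clusters is at most $2\sum_b\Psi(w_b,\mu_b)$.
\end{proof}

Next, we locate the cost of an arbitrary fair clustering $\m F'$. A cluster $S\in\m F'$ is the \emph{partner} of $D_a$ if $|D_a\cap S|>\frac12\max(d_a,|S|)$. Each cluster of either clustering is in at most one such partnership. Let $W_a=D_a\sd S$ if $D_a$ has a partner $S$, and let $W_a=D_a$ otherwise.

\begin{lemma}\label{lem:witness}
We have $|W_a|\ge\mu_a$, and every point lies in at most two of the sets $W_a$. Every $v\in W_a$ has $\delta_v(\m D,\m F')\ge w_a/2$.
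\end{lemma}

\begin{proof}
The set $W_a$ is the symmetric difference of $D_a$ and a fair set, so $|W_a|\ge\mu_a$. If $v\in W_a$, then $D_a$ is either $\m D(v)$ or the partner of $\m F'(v)$, which gives the second claim. For the third, note that $\max(d_a,|S|)\ge w_a$ for all $S\in\m F'$. If $S$ is the partner of $D_a$ and $v\in W_a$, then $\m D(v)\sd\m F'(v)$ contains $D_a\cap S$. If $D_a$ has no partner and $v\in D_a$, then $\m D(v)\sd\m F'(v)$ contains at least half of the larger of $\m D(v)$ and $\m F'(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Let $\m F$ be any completion and $\m F'$ any fair clustering. Lemma~\ref{lem:round} with $\Psi(w,m)=m$ gives
\[
\tr(\m D,\m F)\le\frac12\sum_am_a\le\frac52\sum_a\mu_a\le5\tr(\m D,\m F'),
\]
which is~(ii).

For~(i), let $\delta=\delta(\m D,\m F)$ and $\delta'=\delta(\m D,\m F')$, and fix $\theta\ge0$. Write $\delta_v=\alpha_v+\beta_v$, where $\alpha_v=|\m D(v)\setminus\m F(v)|$ and $\beta_v=|\m F(v)\setminus\m D(v)|$. For $v\in D_a$ we have $\alpha_v\le w_a$, so convexity gives $(\alpha_v-\theta)^+\le(\alpha_v/w_a)(w_a-\theta)^+$. For $v\in F_a$ we have $\beta_v\le2w_a$, so $(\beta_v-2\theta)^+\le(\beta_v/w_a)(w_a-\theta)^+$. Counting the points that move and the points that stay separately,
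\[
\sum_{v\in D_a}\alpha_v\le2d_a|D_a\setminus F_a|,\qquad\sum_{v\in F_a}\beta_v\le2f_a|F_a\setminus D_a| .
\]
Now apply Lemma~\ref{lem:round} with $\Psi(w,m)=m(w-\theta)^+$, and then Lemma~\ref{lem:witness}:
\[
\sum_v(\delta_v-3\theta)^+\le4\sum_am_a(w_a-\theta)^+\le20\sum_a\mu_a(w_a-\theta)^+\le80\sum_v(\delta'_v-\theta/2)^+ .
\]
Let $T_\ell$ denote the sum of the $\ell$ largest entries of a vector, and choose $\theta/2$ to be the $\ell$th largest entry of $\delta'$. Then
\[
T_\ell(\delta)\le3\theta\ell+\sum_v(\delta_v-3\theta)^+\le80\Bigl(\frac{\theta\ell}2+\sum_v(\delta'_v-\theta/2)^+\Bigr)=80\,T_\ell(\delta').
\]
By Ky Fan's dominance principle~\cite{Fan}, nonnegative vectors with $T_\ell(x)\le T_\ell(y)$ for all $\ell$ satisfy $\|x\|\le\|y\|$ for every monotone symmetric norm. This proves~(i).
\end{proof}

\section{Approximate Closest Fair Clustering for Entropic Distances}\label{sec:entropy}

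We now choose a completion that also satisfies Theorem~\ref{thm:main}(iii).

\paragraph{Overview of the Algorithm \texttt{route}.}
Under the variation of information, a point that moves from $D_a$ to $F_b$ in a batch of $x$ points pays $\log(d_af_b/x^2)$. So points should move between clusters of similar size, and in large batches. A sorted matching for each color achieves the first goal. It may fail at the second, because different colors of one cluster can be sent to different places. We therefore use the sorted matching only as a draft that divides the points and slots into classes. Each class is then matched again, with randomness shared by all colors.

\paragraph{Algorithm \texttt{route}:}
\begin{enumerate}
\item \textbf{Draft.} For each color, sort the surplus points by the weight of their cluster, sort the slots likewise, and pair the two lists in order.
\item \textbf{Label.} Suppose a draft pair $e$ joins a point of color $j$ at $a$ to a slot at $b$. Let $U_e$ be the least power of two that is at least $8\max(w_a,w_b)$. Let $\kappa_e=\kappa(a,j)$ be the least integer $\kappa\ge0$ with $c_j(D_a)\le2^\kappa q_jw_a$. The \emph{class} $(U,\kappa)$ consists of the points and slots of the draft pairs with $(U_e,\kappa_e)=(U,\kappa)$.
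\item \textbf{Match again.} In each class, discard the draft pairing. Group its points by cluster into \emph{sources}, and its slots by cluster into \emph{targets}. Call \texttt{match} with $K=2^\kappa U$.
\end{enumerate}

\paragraph{Subroutine \texttt{match}:}
The input has $R$ points and $R$ slots. Let $L=\max(0,\lfloor\log(R/K)\rfloor)$. Every source and every target draws an independent uniform string in $\{0,1\}^L$. In round $i=0,1,\dots,L$, a \emph{cell} consists of all sources and targets whose strings begin with a given prefix of length $L-i$. In each cell and for each color, match as many of the remaining points to remaining slots as possible. If the test~\eqref{eq:test} below fails at the end, start again with new strings.

\begin{lemma}\label{lem:match}
Let $K\ge1$. Suppose that each color has equally many points and slots, and that each source and each target has at most $q_jK$ items of color $j$, for every $j$. Then \texttt{match} finds, in expected time $O(R\log(2R))$, a color-preserving bijection with
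\[
\sum_{A,B:\ x_{AB}>0}x_{AB}\,\log^+\frac{|A|\,|B|}{K\,x_{AB}}\le15R,
\]
where $x_{AB}$ is the number of points sent from source $A$ to target $B$.
\end{lemma}

\begin{proof}
Round $L$ has only one cell, so every point is matched. Let $R_j$ be the number of points of color $j$. Fix a round $i<L$, so that $2^LK\le R$, and fix a prefix of length $L-i$. Let $Y_j$ be the number of points minus the number of slots of color $j$ in its cell. All earlier matches were made within subcells, so exactly $|Y_j|$ of these items are unmatched after round $i$.

Each source and target lies in the cell independently, with probability $2^{i-L}$. Hence $Y_j$ has mean zero and variance at most $2^{i-L}\cdot2R_j\cdot q_jK$. Half of all unmatched items are points. By the Cauchy--Schwarz inequality, the expected number of points unmatched after round $i$ is at most
\[
\frac12\,2^{L-i}\sum_j\sqrt{2^{i-L+1}R_jq_jK}\le\frac12\sqrt{2^{L-i+1}KR}\le2^{-(i+1)/2}R .
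\]
Let $i_{AB}$ be the first round in which $A$ and $B$ share a cell. A point sent from $A$ to $B$ is unmatched after each earlier round. Summing the last bound over $i$ therefore gives $\mathbb E\sum x_{AB}\,i_{AB}\le2.5R$.

Put $y_{AB}=|A||B|\,2^L4^{-i_{AB}}/R$. Since $\Pr[i_{AB}\le i]=2^{i-L}$, we have $\mathbb E\,y_{AB}\le2|A||B|/R$, and so $\mathbb E\sum y_{AB}\le2R$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:test}
\sum_{A,B:\ x_{AB}>0}\bigl(y_{AB}+2x_{AB}\,i_{AB}\bigr)\le14R .
\end{equation}
As $R<2^{L+1}K$, we have $|A||B|/K\le2\cdot4^{i_{AB}}y_{AB}$. Using $\log^+z\le z$,
\[
\log^+\frac{|A||B|}{Kx_{AB}}\le1+2i_{AB}+\frac{y_{AB}}{x_{AB}} .
\]
Multiply by $x_{AB}$ and sum. Then~\eqref{eq:test} gives the claimed bound.

After the items are sorted by color and then by string, each round takes one scan. The test needs one more sort. The expected number of attempts is at most two.
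\end{proof}

The hypotheses of the lemma hold in every class $(U,\kappa)$. A class is a union of draft pairs, so it is balanced in each color. A source at $a$ that contains color $j$ has at most $c_j(D_a)\le2^\kappa q_jw_a\le q_jK$ points of that color. A target at $b$ has at most $q_jf_b\le q_jK$ slots of color $j$.

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Let $\m F$ be the completion produced by \texttt{route}. Fix an admissible $\varphi$; the algorithm does not depend on it. For $x>0$ and $t\ge0$, put
\[
g_x(t)=\varphi(x)-\varphi(2^{-t}x).
\]
For the variation of information, $g_x(t)=t$. In general, the derivative of $g_x$ at $t$ is $(\ln2)\,z\varphi'(z)$ with $z=2^{-t}x$. Admissibility therefore gives the following.
\begin{enumerate}
\item[(G1)] The function $g_x$ is nondecreasing and concave, with $g_x(0)=0$. So it is subadditive, $g_x(\lambda t)\le\lambda g_x(t)$ for $\lambda\ge1$, and $g_x(t)\le(1+t)g_x(1)$.
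\item[(G2)] If $x\le y$, then $g_x(t)\le g_y(t)\le(y/x)g_x(t)$.
\item[(G3)] If $x\le y$, then $g_y(t)\le g_x(t)+\varphi(y)-\varphi(x)$.
\end{enumerate}

For the rest of this section, let $\Psi(w,0)=0$ and
\[
\Psi(w,m)=m\bigl(\varphi(w)-\varphi(m/9)\bigr)=m\,g_w\Bigl(\log\frac{9w}m\Bigr).
\]
This is a gauge, and only its monotonicity in $m$ needs an argument. If $0<m\le m'\le3w$, then $\ln(9w/m')\ge1$, so
\[
\frac{\log(9w/m)}{\log(9w/m')}\le1+\ln\frac{m'}m\le\frac{m'}m .
\]
By (G1), $\Psi(w,m)\le\Psi(w,m')$.

We compare both $\m F$ and the optimum with $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, where
\[
\Lambda_1=\sum_a\Psi(w_a,m_a),\qquad\Lambda_2=\sum_eg_{w_a}(\kappa_e),\qquad\Lambda_3=\sum_e|\varphi(w_a)-\varphi(w_b)| .
\]
In a sum over draft pairs $e$, the point of $e$ is at $a$ and its slot is at $b$. The three terms price, respectively, the change to each cluster, the concentration of a color in a cluster, and the movement between clusters of different sizes. Since $m_a\le3w_a$,
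\begin{equation}\label{eq:unit}
\sum_am_a\,g_{w_a}(1)\le\Lambda_1 .
\end{equation}

\begin{lemma}\label{lem:upper}
$d_\varphi(\m D,\m F)\le C_1\Lambda$ for an absolute constant $C_1$.
\end{lemma}

\begin{lemma}\label{lem:lower}
$\Lambda\le C_2\,d_\varphi(\m D,\m F')$ for every fair clustering $\m F'$, where $C_2$ is an absolute constant.
\end{lemma}

These two lemmas give part~(iii) with $\gamma_0=C_1C_2$. Parts~(i) and~(ii) hold because $\m F$ is a completion. For the running time, at most $2n$ pairs $(a,j)$ have $c_j(D_a)>0$ or $f_aq_j>0$. So everything outside \texttt{match} is done by sorting $O(n)$ items. The classes are disjoint, so all calls to \texttt{match} take expected time $O(n\log n)$ in total. To finish the proof of Theorem~\ref{thm:main}, it remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Points that stay.} Suppose $x=|D_a\cap F_a|$ is positive. By admissibility, these $x$ points together contribute
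\[
x\bigl(\varphi(d_a)+\varphi(f_a)-2\varphi(x)\bigr)\le x\varphi'(x)\,m_a\le w_a\varphi'(w_a)\,m_a\le2m_a\,g_{w_a}(1).
\]
By~\eqref{eq:unit}, the sum over $a$ is at most $2\Lambda_1$.

\emph{A budget for each draft pair.} Let $\ell_e=\log(U_e/m_a)+\log(U_e/m_b)+\kappa_e$. Both logarithms are at least $1$. We claim that
\begin{equation}\label{eq:budget}
\sum_eg_{U_e}(\ell_e)\le96\Lambda .
\end{equation}
Put $w=\max(w_a,w_b)$, $\Delta=|\varphi(w_a)-\varphi(w_b)|$, and $\tau_a=\log(9w_a/m_a)\ge1$. Since $U_e<16w$,
\[
\ell_e\le2\tau_a+2\tau_b+\kappa_e+|\log(w_a/w_b)| .
\]
Also $g_w(|\log(w_a/w_b)|)=\Delta$. By (G2), (G1) and (G3),
\[
g_{U_e}(\ell_e)\le16\,g_w(\ell_e)\le16\bigl(2g_{w_a}(\tau_a)+2g_{w_b}(\tau_b)+g_{w_a}(\kappa_e)+6\Delta\bigr).
\]
Cluster $a$ takes part in exactly $m_a$ draft pairs, so summing over $e$ proves~\eqref{eq:budget}.

\emph{Sources and targets are large enough.} Let $A$ be a source at cluster $a$ in the class $(U,\kappa)$, and put $\eta=m_a^3U^{-2}2^{-\kappa}$. For the draft pair $e$ of any point of $A$,
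\[
0\le\log\frac U{|A|}=3\log\frac U{m_a}+\kappa+\log\frac\eta{|A|}\le3\ell_e+\frac\eta{|A|}.
\]
By (G1) and $\ell_e\ge1$,
\[
g_U\Bigl(\log\frac U{|A|}\Bigr)\le4g_U(\ell_e)+\frac\eta{|A|}\,g_U(1).
\]
Summed over the points of $A$, the last term gives $\eta\,g_U(1)$. By (G2) and $m_a\le3w_a$, this is at most $9\cdot2^{-\kappa}(w_a/U)\,m_ag_{w_a}(1)$. Cluster $a$ has at most one source in each class. Summing over all $\kappa\ge0$ and all powers of two $U\ge8w_a$ gives at most $4.5\,m_ag_{w_a}(1)$. The same argument applies to targets. Let $A_e$ and $B_e$ be the source and the target that contain the point and the slot of $e$. With~\eqref{eq:unit}, we obtain
\begin{equation}\label{eq:pieces}
\sum_e\Bigl[g_{U_e}\Bigl(\log\frac{U_e}{|A_e|}\Bigr)+g_{U_e}\Bigl(\log\frac{U_e}{|B_e|}\Bigr)\Bigr]\le8\sum_eg_{U_e}(\ell_e)+9\Lambda_1 .
\end{equation}

\emph{Points that move.} Suppose that \texttt{match} sends a point $v$ of the class $(U,\kappa)$ from $A$ to $B$. Both $\m D(v)$ and $\m F(v)$ have at most $U$ points, and they share at least $x_{AB}$ points. So $v$ contributes at most $2g_U(\log(U/x_{AB}))$. Moreover,
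\[
\log\frac U{x_{AB}}\le\log\frac U{|A|}+\log\frac U{|B|}+\kappa+\log^+\frac{|A||B|}{Kx_{AB}} .
\]
Apply $g_U$, use subadditivity, and sum over the $R$ points of the class. Every point and every slot is used once, so the first two terms give exactly the share of this class in the left side of~\eqref{eq:pieces}. The third term gives $Rg_U(\kappa)$. By (G1) and Lemma~\ref{lem:match}, the fourth gives at most $16Rg_U(1)$. Both $\kappa$ and $1$ are at most $\ell_e$ for every draft pair $e$ of the class. Summing over the classes, the points that move contribute at most
\[
2\Bigl(25\sum_eg_{U_e}(\ell_e)+9\Lambda_1\Bigr).
\]
The lemma now follows from~\eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\loss(v)$ be the term of $v$ in $d^*=d_\varphi(\m D,\m F')$. Put $s(v)=\max(|\m D(v)|,|\m F'(v)|)$ and $o(v)=|\m D(v)\cap\m F'(v)|$. For $v\in D_a$ we have $s(v)\ge w_a$, so by (G2),
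\begin{equation}\label{eq:loss}
\loss(v)\ge\varphi(s(v))-\varphi(o(v))\ge g_{w_a}\Bigl(\log\frac{s(v)}{o(v)}\Bigr).
\end{equation}

\emph{Bounding $\Lambda_1$.} With $W_a$ as in Lemma~\ref{lem:witness}, we show that
\begin{equation}\label{eq:local}
\Psi(w_a,\mu_a)\le12\sum_{v\in W_a}\loss(v).
\end{equation}
First suppose that $D_a$ has no partner. Every $v\in D_a$ then has $s(v)/o(v)\ge\max(2,w_a/d_a)$. Hence $\log(9w_a/d_a)\le5\log(s(v)/o(v))$. By~\eqref{eq:loss} and (G1),
\[
\Psi(w_a,\mu_a)\le\Psi(w_a,d_a)\le5\sum_{v\in D_a}\loss(v).
\]

Now suppose that $D_a$ has a partner $S$. Let $T$ be either $D_a$ or $S$, and let $x$ be the number of points of $T$ outside $D_a\cap S$. Then $x<|T|/2$, $x<w_a$, and $w_a<2|T|$. Assume $x>0$. Each of these $x$ points has $o(v)\le x$, so its loss is at least $g_{|T|}(\log(|T|/x))$. By (G1) and (G2),
\[
g_{w_a}\Bigl(\log\frac{9w_a}x\Bigr)\le2g_{|T|}\Bigl(\log\frac{18|T|}x\Bigr)\le12\,g_{|T|}\Bigl(\log\frac{|T|}x\Bigr).
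\]
So $\Psi(w_a,x)$ is at most $12$ times the total loss of these points, which is also true when $x=0$. The two choices of $T$ partition $W_a$, and $|W_a|\ge\mu_a$. Thus~\eqref{eq:subadd} gives~\eqref{eq:local}.

By Lemmas~\ref{lem:round} and~\ref{lem:witness}, it follows that $\Lambda_1\le5\cdot12\cdot2\,d^*=120d^*$.

\emph{Bounding $\Lambda_2$.} Fix $a$ and $j$ with $\kappa=\kappa(a,j)\ge3$. By the minimality of $\kappa$, we have $c_j(D_a)>2^{\kappa-1}q_jd_a$. The clusters $S\in\m F'$ with $|S|\le2^{\kappa-2}|S\cap D_a|$ have total size at most $2^{\kappa-2}d_a$. They are fair, so together they contain fewer than $c_j(D_a)/2$ points of color $j$. Every other point $v\in D_a$ of color $j$ has $s(v)/o(v)>2^{\kappa-2}$. By~\eqref{eq:loss}, $c_j(D_a)\,g_{w_a}(\kappa-2)$ is therefore at most twice the total loss of the points of color $j$ in $D_a$.

For every $\kappa\ge0$ we have $g_{w_a}(\kappa)\le2g_{w_a}(1)+g_{w_a}((\kappa-2)^+)$. Summing over the surplus points and using~\eqref{eq:unit} gives $\Lambda_2\le2\Lambda_1+2d^*$.

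\emph{Bounding $\Lambda_3$.} For $\theta\ge P$, let $N(\theta)$ be the number of draft pairs in which exactly one of the two weights exceeds $\theta$. Then $\Lambda_3=\int_P^\infty N(\theta)\varphi'(\theta)\,d\theta$. Let
\[
X_\theta=\{v:|\m D(v)|>\theta\},\qquad Y_\theta=\{v:|\m F'(v)|>\theta\}.
\]
The set $X_\theta$ is the union of the clusters of weight greater than $\theta$, and $Y_\theta$ is fair. The draft pairs each color in sorted order. So a color contributes to $N(\theta)$ the absolute difference between its numbers of surplus points and of slots at these clusters. Using~\eqref{eq:skew} with $f=|Y_\theta|$,
\begin{align*}
N(\theta)=\Bigl\|\sum_{a:\,w_a>\theta}\bigl(c(D_a)-f_aq\bigr)\Bigr\|_1
&\le\bigl\|c(X_\theta)-|X_\theta|q\bigr\|_1+\sum_{a:\,w_a>\theta}|d_a-f_a|\\
&\le2|X_\theta\sd Y_\theta|+\sum_{a:\,w_a>\theta}|d_a-f_a| .
\end{align*}
Integrating,
\[
\Lambda_3\le2\sum_v\bigl|\varphi(|\m D(v)|)-\varphi(|\m F'(v)|)\bigr|+\sum_a|d_a-f_a|\bigl(\varphi(w_a)-\varphi(P)\bigr).
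\]
The term of $v$ in the first sum is at most $\loss(v)$. Since $|d_a-f_a|\le\min(P,m_a)$, the term of $a$ in the second is at most $\Psi(w_a,|d_a-f_a|)\le\Psi(w_a,m_a)$. Hence $\Lambda_3\le2d^*+\Lambda_1$, and altogether $\Lambda\le484d^*$.
\end{proof}

\begin{remark}
A constant loss is unavoidable, even with unlimited time. Let $\m D$ consist of $k\ge3$ clusters of size $s\ge k$, each with its own color. A point in a fair cluster with $h$ points of each color has disagreement $s+(k-2)h$. Its term in $d_{\log}$ is $\log k+\log(s/h)$. Comparing with $h=1$, a $\gamma$-close clustering under the pair distance has average $h$ at most $2\gamma s/(k-2)$. By Jensen's inequality, its variation of information is at least $\log k+\log\frac{k-2}{2\gamma}$. The optimum is $\log k$, so for fixed $\gamma$ the ratio is at least $2-o(1)$ as $k$ grows.
\end{remark}

\section{Hardness for the Four-Fifths Rule}

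Let $n_j=c_j(V)$, and call $c_j(S)/n_j$ the \emph{rate} of color $j$ in $S$. Exact fairness says that all rates in a cluster agree.

\begin{definition}[$\rho$-Fair Clustering]
A set is \emph{$\rho$-fair} if its largest rate is at most $\rho$ times its smallest rate. A clustering is $\rho$-fair if all its clusters are. The four-fifths rule is the case $\rho=5/4$.
\end{definition}

\begin{theorem}\label{thm:hard}
Fix a rational $\rho>1$ and $\varepsilon>0$. It is NP-hard to approximate the closest $\rho$-fair clustering under the pair distance within $n^{1/2-\varepsilon}$, even when $|\chi|\le n^\varepsilon$.
\end{theorem}

We reduce from \textsc{Vertex Cover} in graphs of maximum degree three, which is NP-complete~\cite{GJS}. Let the graph have $\nu$ vertices and edge set $E$, and let $b<\nu$ be the budget.

\paragraph{Reduction from \textsc{Vertex Cover}.}
Choose distinct primes $\pi_0$ and $\pi_e$, for $e\in E$, in an interval $[Q,(1+\frac1{8\nu})Q]$. Here $Q=\nu^{O(1)}$ is an integer with $Q^2/2-1\ge2/(\rho-1)$. Such primes exist by pigeonhole, since $[y,2y]$ contains $\Omega(y/\log y)$ primes and can be split into $8\nu$ equal parts. For each vertex $u$, put
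\[
z_u=\pi_0^{\,3-\deg u}\prod_{e\ni u}\pi_e\in\bigl[Q^3,(1+\tfrac1{2\nu})Q^3\bigr],\qquad\text{and let}\quad B=(b+1)Q^3-1 .
\]
A vertex set $C$ has $\sum_{u\in C}z_u\le B$ exactly when $|C|\le b$. Let $M$ be a sufficiently large fixed power of $\nu$. The exponents in the bounds $\nu^{O(1)}$ below do not depend on this choice.

There are a \emph{base} color, a \emph{guard} color, and one color for each edge. Give the guard color the modulus $\sigma_j=M-1$, and give color $e$ the modulus $\sigma_e=M\pi_e$. Let $N=(M-1)\sum_uz_u+B$. The base color has $n_0=\lceil2\rho MQN\rceil$ points, and every other color $j$ has $n_j=\lceil n_0/(\rho\sigma_j)\rceil\ge N$ points. The input clustering is as follows.
\begin{itemize}
\item For each vertex $u$, the cluster $D_u$ has $(M-1)z_u$ base points, $z_u$ guard points, and $a_{ue}=\lfloor(z_u-1)/\pi_e\rfloor$ points of each color $e$.
\item One of these clusters also gets $B$ \emph{spare} base points and one spare point of each color $e$.
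\item All remaining points form one cluster $G$.
\end{itemize}
The clusters $D_u$ hold $N$ base points and at most $2N=M\nu^{O(1)}$ points in all. Also $|D_u|\ge M$, $|G|\ge M^2$, and $n\le M^2\nu^{O(1)}$.

Let $\theta_j=\rho n_j/n_0$. For an integer $0\le x\le N$, the choice of $n_0$ gives $x/\sigma_j\le\theta_jx<(x+1)/\sigma_j$. So in a set $S$ with $x$ base points, the rate of color $j$ is at most $\rho$ times the base rate exactly when
\begin{equation}\label{eq:cap}
c_j(S)\le\lfloor\theta_jx\rfloor=\lfloor x/\sigma_j\rfloor .
\end{equation}
Suppose that $(M-1)z_u\le x<(M-1)(z_u+1)$. Then this cap equals $z_u$ for the guard color. For color $e$, the cap is $\lfloor\lfloor x/M\rfloor/\pi_e\rfloor$, and $\pi_e$ divides $z_u$ exactly when $u\in e$. So the cap equals
\begin{equation}\label{eq:edgecap}
a_{ue}+1\ \text{ if $u\in e$ and $x\ge Mz_u$},\qquad\text{and}\qquad a_{ue}\ \text{ otherwise}.
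\end{equation}

\begin{lemma}\label{lem:yes}
If there is a vertex cover $C$ with $|C|\le b$, then some $\rho$-fair clustering has pair distance at most $M\nu^{O(1)}$ from the input.
\end{lemma}

\begin{proof}
Give $z_u$ spare base points to each $u\in C$, and give the spare point of color $e$ to an endpoint of $e$ in $C$. This changes at most $2N(B+|E|)$ pairs.

Consider a resulting cluster $S\ne G$ with $x$ base points. By~\eqref{eq:edgecap}, every other color is at its cap or one below it, so $\theta_jx-2<c_j(S)\le\theta_jx$. Also $c_j(S)\ge Q^2/2-1\ge2/(\rho-1)$, which gives $\theta_jx<\rho\,c_j(S)$. Hence all rates in $S$ lie in $[x/n_0,\rho x/n_0]$, and $S$ is $\rho$-fair. Summed over these clusters, the rate of each color is at most $\rho N/n_0\le1/M$. So all rates in $G$ lie in $[1-1/M,1]$, and $G$ is $\rho$-fair too.
\end{proof}

\begin{lemma}\label{lem:no}
If some $\rho$-fair clustering $\m F'$ has pair distance less than $M^2/(8\nu)$ from the input, then there is a vertex cover of size at most $b$.
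\end{lemma}

\begin{proof}
Define partners as in Section~\ref{sec:norms}. An input cluster $D$ with no partner forces distance at least $|D|^2/4$. One with partner $S$ forces distance at least $|D|\,|D\sd S|/2$. Hence $G\in\m F'$, and each $D_u$ has a partner $S_u$ with $|D_u\sd S_u|<M/(4\nu)$.

Any further cluster of $\m F'$ would have fewer than $M/4$ points. But it would contain every color, and by~\eqref{eq:cap} a guard point requires $M-1$ base points. So there is no further cluster.

Let $x_u$ be the number of base points in $S_u$. Then $x_u<(M-1)z_u+B+M/4<(M-1)(z_u+1)$, so $S_u$ holds at most $z_u$ guard points. All $\sum_uz_u$ guard points outside $G$ must be placed, which forces $x_u\ge(M-1)z_u$ for every $u$. Let $C=\{u:x_u\ge Mz_u\}$. Since $\sum_ux_u=N$, we get $\sum_{u\in C}z_u\le B$, and so $|C|\le b$. Finally, $1+\sum_ua_{ue}$ points of color $e$ lie outside $G$. By~\eqref{eq:edgecap}, each edge $e$ has an endpoint in $C$.
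\end{proof}

The gap between Lemmas~\ref{lem:yes} and~\ref{lem:no} is $M/\nu^{O(1)}$, while $M^2\le n\le M^2\nu^{O(1)}$ and $|\chi|=|E|+2$. Taking $M$ to be a large enough power of $\nu$ proves Theorem~\ref{thm:hard}. The same hardness holds for $\rho$-fair correlation clustering, since our problem is the case in which the $+$ edges form disjoint cliques.

\begin{remark}\label{rem:none}
For $\rho=5/4$, a simultaneous approximation can fail to exist with two colors. Let $r$ be large and $s=r^2$. Take three clusters with (red, blue) counts $A=(2,11s)$, $A'=(2,8s)$ and $G=(r,(4r-3)s)$. A cluster is $\rho$-fair when it has between $3.2s$ and $5s$ blue points per red point. Moving one red point from $G$ to $A$ is a repair with pair distance $O(rs)$. Moving $s$ blue points from $A$ to $A'$ is a repair with maximum disagreement $O(s)$.

Any repair that changes $G$ has maximum disagreement $\Omega(rs)$. Any repair that keeps $G$ has pair distance $\Omega(s^2)$, since otherwise the partners of $A$ and $A'$ would need five red points between them. So every repair loses a factor $\Omega(r)=\Omega(n^{1/3})$ under one of the two distances.
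\end{remark}

\section{Implication to Fair Correlation and Consensus Clustering}

\paragraph{Correlation Clustering.}
The input is a complete graph on $V$ with edges labeled $+$ or $-$. Let $N^+[v]$ consist of $v$ and its $+$ neighbors. The number of edges at $v$ that a clustering $\m C$ contradicts is $\err_v(\m C)=|N^+[v]\sd\m C(v)|$. The classical objective is half the $\ell_1$ norm of the vector $\err(\m C)$, and the min-max objective is its $\ell_\infty$ norm.

\begin{theorem}\label{thm:cc}
For any number of colors in any ratio, one can compute in polynomial time a fair clustering $\m F$ such that $\|\err(\m F)\|\le O(1)\cdot\|\err(\m F')\|$ for every monotone symmetric norm and every fair clustering $\m F'$.
\end{theorem}

\begin{proof}
Cao, Li and Ye~\cite{CLY} compute in polynomial time a clustering $\m D$ with $\|\err(\m D)\|\le\beta\|\err(\m C)\|$ for all clusterings $\m C$ and all monotone symmetric norms, where $\beta=63.3$. Let $\m F$ be any completion for $\m D$. We apply the composition argument of~\cite{AAAI} to each vertex. Entrywise,
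\[
\err(\m F)\le\err(\m D)+\delta(\m D,\m F),\qquad\delta(\m D,\m F')\le\err(\m D)+\err(\m F').
\]
By the proof of Theorem~\ref{thm:main}(i),
\[
\|\err(\m F)\|\le\|\err(\m D)\|+80\|\delta(\m D,\m F')\|\le(81\beta+80)\|\err(\m F')\|.\qedhere
\]
\end{proof}

\paragraph{Consensus Clustering.}
The input is a list of clusterings $\m C_1,\dots,\m C_r$ and a metric $d$. We seek a fair clustering $\m F$ that minimizes an $\ell_p$ norm of $(d(\m C_i,\m F))_i$. The median objective is $p=1$, and the center objective is $p=\infty$.

\begin{theorem}\label{thm:cons}
In expected time $O(rn\log n)$, one can compute a list of $r$ fair clusterings with the following property. For every distance in Theorem~\ref{thm:main} that is a metric, some clustering on the list is an $O(1)$-approximate fair consensus clustering for all $p\in[1,\infty]$. This covers the variation of information, the transfer distance and all norm distances.
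\end{theorem}

\begin{proof}
We follow the argument of~\cite{COLT}. Let $\m F_i$ be the output of Theorem~\ref{thm:main} on $\m C_i$, and let $\gamma$ be its factor for $d$. Let $\m F^*$ be an optimal fair consensus clustering for some $p$. Choose $h$ to minimize $d(\m C_h,\m F_h)$; this choice does not depend on $p$. Choose $k$ to minimize $d(\m C_k,\m F^*)$. For every $i$,
\begin{equation}\label{eq:cons}
d(\m C_i,\m F_k)\le d(\m C_i,\m F^*)+d(\m F^*,\m C_k)+d(\m C_k,\m F_k)\le(2+\gamma)\,d(\m C_i,\m F^*).
\end{equation}
So for each $p$, the best clustering on the list is a $(2+\gamma)$-approximation.

To get one clustering for all $p$, take instead the member $\m F$ of the list that is best for $p=1$. Let $\bar d$ be the average of the distances $d(\m C_i,\m F^*)$. Averaging the triangle inequality over $i$ and using~\eqref{eq:cons} gives $d(\m F,\m F^*)\le(3+\gamma)\bar d$. The constant vector with entries $\bar d$ has $\ell_p$ norm at most that of $(d(\m C_i,\m F^*))_i$. One more triangle inequality shows that $\m F$ is a $(4+\gamma)$-approximation for every $p$.
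\end{proof}

\section{Conclusion}

Under exact proportions, one near-linear-time repair is within a constant factor of the closest fair clustering for pair counts, individual disagreements, reassignments and information alike. The guarantee holds for any number of groups and carries over to correlation and consensus clustering. Under the four-fifths rule, such a repair need not exist, and even the pair distance is hard to approximate. It remains open to determine the best simultaneous constant, which is at least $2$, and to find a small approximation factor for the variation of information alone.

\end{document}
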